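\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\gQ}{\mathbf{g}_{\mathcal Q}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
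\newtheorem{remark}{Remark}

\title{Beyond Global Smoothness: The Optimal Floor and Rate of Quantized-Endpoint Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantization with Amplified Routing (QAR) trains low-bit weights by random one-cell jumps on the codebook. For $d$ weights with spacing $s$ and smoothness constant $L$, Xu, Li, Ma and Cui proved that its average squared feasible gradient falls to the floor $dL^2s^2/4$, and that a separable quadratic attains this floor. We show that the floor is governed by the curvature $\ell\le L$ along the coordinate axes. With no further restriction on the loss, the same algorithm approaches $d\ell^2s^2/4$. This can be smaller by a factor of order $d^2$, even for strongly convex quadratics. We also determine the optimal rate with its constant. For $0<\ell<L$, initial gap $\Delta$ and large $d$, the best root-mean-square feasible gradient that can be guaranteed over $T$ endpoint evaluations is
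\[
\frac{\sqrt d\,\ell s}{2}+(1-o(1))\sqrt{\frac{2(L-\ell)\Delta}{T}} .
\]
QAR attains this value. The lower bound covers all randomized methods and every bit width $b\ge2$. A threshold amplifier attains it without a stepsize and stops almost surely at an endpoint that meets the floor in every coordinate. In contrast, on one strongly convex quadratic, straight-through training with shadow weights eventually stays at or above the larger floor from every initialization.
\end{abstract}

\section{Introduction}

Low-bit weights reduce the memory needed to deploy a neural network. Once the scales are fixed, the deployable weights form a finite grid $\cQ\subset\R^d$ of \emph{endpoints}, and training becomes the problem
\[
\min_{\bq\in\cQ}f(\bq).
\]
Quantization-aware training (QAT) approaches it through a full-precision shadow weight and the straight-through estimator \citep{bengio}. The QAR framework of \citet{xu} dispenses with the shadow weight. Each code moves to a neighboring level with a probability computed from the gradient.

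The main guarantee for QAR concerns the feasible gradient $\gQ$, which keeps the partial derivatives whose descent direction stays in the codebook. With a common spacing $s$, smoothness constant $L$, initial gap $\Delta$ and admissible stepsize $\eta$, Theorem~4 of \citet{xu} gives
\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\E\norm{\gQ(\bq_t)}_2^2\le\frac{2\Delta}{\eta T}+\frac{dL^2s^2}{4},
\qquad
\frac1T\sum_{t<T}\E\norm{\gQ(\bq_t)}_1\le\frac{\Delta}{\eta T}+\frac{dLs}{2},
\end{equation}
for the gradient and sign routes, respectively. They show that both floors are attained by a separable quadratic.

For a separable loss, the largest curvature occurs along a coordinate axis. For a coupled loss it may occur only when many weights move together, which rare independent jumps seldom do. This raises the question: \textbf{which curvature sets the finite-grid floor, and how fast can any method approach that floor?}

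\paragraph{Existing Guarantees.}
Three lines of work bear on this question. The first bounds the cost of rounding by a global smoothness constant. It includes the one-step analysis of \citet{ashbrock}, the nonconvex bound for ECO \citep{nikdan}, and \eqref{eq:old}. The second observes that independent rounding interacts only with the diagonal of the Hessian, exactly for quadratics \citep{kwun} and to second order for other losses \citep{kimyun}. The same observation underlies parallel coordinate descent \citep{richtarik,qu}. The third proves lower bounds for finding stationary points in continuous space \citep{carmon}, where there is no floor. To our knowledge, \eqref{eq:old} is the best previous feasible-gradient bound for QAR, and no lower bound on the rate of approach to its floor was known. Appendix~\ref{app:related} gives further comparisons.

\paragraph{Contribution.}
First, we replace $L$ in \eqref{eq:old} by $\ell+\rho(L-\ell)$, where $\ell$ bounds the curvature along the axes and $\rho\le1$ bounds the jump probabilities (Theorem~\ref{thm:upper}). This holds for every power amplifier and for unequal scales. The theorem of \citet{xu} is the case $\rho=1$, while $\rho\to0$ as the stepsize shrinks. A threshold amplifier reaches the new floor in every coordinate (Theorem~\ref{thm:threshold}). QAT can miss it by a factor of order $d^2$ (Proposition~\ref{prop:qat}).

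Second, we prove a matching lower bound for every randomized method that evaluates the loss and gradient at endpoints (Theorem~\ref{thm:lower}). Such a method may use unlimited memory and jump anywhere in the codebook. In high dimension, the two bounds agree in the floor, the rate and the constant of the rate (Corollary~\ref{cor:minimax}).

\section{Preliminaries}

We follow the notation of \citet{xu}. Each $\mathcal K_i$ is a finite interval of integers, and $\cQ=\{\bq:q_i=s_ik_i,\ k_i\in\mathcal K_i\}$. The coordinates are partitioned into groups $G$ with a shared spacing $s_i=s_G$. The symmetric $b$-bit codebook has $\mathcal K_i=\{-K,\dots,K\}$ with $K=2^{b-1}-1$. Let $\Delta\ge f(\bq_0)-\min_{\cQ}f$. With $\mathbf g=\nabla f(\bq)$ and $\sign(0)=0$, set
\[
\gQ(\bq)_i=g_i\,\one\{k_i-\sign(g_i)\in\mathcal K_i\},
\qquad a_i(\bq)=|\gQ(\bq)_i| .
\]

A QAR step starts from a route $\mathbf u$, which is $\mathbf g$ for GD and $\sign(\mathbf g)$ for signGD. It forms the direction $\bz=\sign(\mathbf u)$ and the mask $M_i=\one\{k_i-z_i\in\mathcal K_i\}$, and moves to
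\begin{equation}\label{eq:step}
\bq^+=\bq-\mathbf s\odot\bz\odot\mathbf J,\qquad J_i\sim\mathrm{Bernoulli}(p_i).
\end{equation}
The coordinatewise draws are taken to be independent, as in ordinary stochastic rounding. For $\gamma\ge0$, QAR-$\gamma$ uses
\[
p_i=\min\Big\{1,\frac{\eta M_i|u_i|b_i}{s_G}\Big\},
\qquad
b_i=\frac{(M_i|u_i|)^\gamma}{|G|^{-1}\sum_{j\in G}(M_j|u_j|)^\gamma},\qquad i\in G,
\]
with $b_i=1$ if $\gamma=0$ or the denominator vanishes.

\begin{assumption}[Bounded route]\label{ass:route}
The routes satisfy $\norm{\mathbf u}_\infty\le U$.
\end{assumption}

\begin{assumption}[Global and axis curvature]\label{ass:smooth}
The loss $f:\R^d\to\R$ is differentiable, and there are constants $0\le\ell_i\le L_i$ such that, for all $\bx,\by\in\R^d$, $t\in\R$ and coordinate vectors $\mathbf e_i$,
\begin{align}
f(\by)&\le f(\bx)+\ip{\nabla f(\bx)}{\by-\bx}+\frac12\sum_iL_i(y_i-x_i)^2,\label{eq:global}\\
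f(\bx+t\mathbf e_i)&\le f(\bx)+t\,\partial_if(\bx)+\frac12\ell_it^2 .\label{eq:axis}
\end{align}
\end{assumption}

Inequality \eqref{eq:global} is the smoothness assumption of \citet{xu}. It implies \eqref{eq:axis} with $\ell_i=L_i$, so no loss is excluded. The $\ell_i$ are one-sided versions of the coordinate Lipschitz constants of \citet{nesterov}. For a convex quadratic with Hessian $H$ we may take $\ell_i=H_{ii}$, whereas \eqref{eq:global} requires $\operatorname{diag}(\mathbf L)\succeq H$. This forces $L_i>\ell_i$ whenever coordinate $i$ is coupled to another one. We write
\[
c_i=\tfrac12\ell_is_i,\qquad \kappa_i=L_i-\ell_i .
\]

\section{Independent Jumps and Synchronized Shadows}

The proof of \eqref{eq:old} uses only the marginal probabilities $p_i$. Independence allows us to treat the mean of a step separately from its fluctuation. Only the mean is charged the global curvature.

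\begin{lemma}[Endpoint descent under independent jumps]\label{lem:step}
Suppose Assumption~\ref{ass:smooth} holds. Fix $\bq$, $\bz\in\{-1,0,1\}^d$ and $\mathbf p\in[0,1]^d$, with $p_i=0$ when $z_i=0$. Put $m_i=s_ip_i$. Then the step \eqref{eq:step} satisfies
\begin{equation}\label{eq:onestep}
\E f(\bq^+)-f(\bq)\le-\sum_im_iz_ig_i+\sum_i\Big(c_im_i+\frac{\kappa_i}{2}m_i^2\Big).
\end{equation}
\end{lemma}

Appendix~\ref{app:step} contains the proof. The lemma is an expected separable overapproximation in the sense of \citet{richtarik}. For QAR, $m_i$ is proportional to $\eta$. The penalty that is linear in $\eta$ therefore involves only $\ell_i$, and the rest is $O(\eta^2)$.

Shadow weights do not cross their thresholds independently. The next result shows that they can synchronize and incur the full global curvature. Let $Q$ denote rounding to the nearest endpoint, with ties rounded up.

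\begin{proposition}[QAT can remain at the global-curvature floor]\label{prop:qat}
Let $d\ge3$ be odd, and use a symmetric codebook with $b\ge2$ and spacing $s$. Put $\alpha=L/(2d)$, $\beta=L-\alpha$, and
\[
f(\bx)=\frac12\Big(\bx-\frac s2\one\Big)^{\!\top}\Big(\alpha I+\frac\beta d\one\one^\top\Big)\Big(\bx-\frac s2\one\Big).
\]
Assumption~\ref{ass:smooth} holds with $L_i=L$ and $\ell_i=3L/(2d)$. For every $\bx_0\in\R^d$ and every $0<\eta\le1/L$, the QAT iterates $\bx_{t+1}=\bx_t-\eta\nabla f(Q(\bx_t))$ satisfy
\[
\norm{\gQ(Q(\bx_t))}_2^2\ge\frac{dL^2s^2}{4}\qquad\text{for all but finitely many }t.
\]
\end{proposition}

The proof is in Appendix~\ref{app:qat}. On this loss, every vector $\mathbf L$ satisfying \eqref{eq:global} has $\sum_iL_i\ge dL$. The floor certified by \citet{xu} is thus at least $dL^2s^2/4$ for any choice of constants. The floor we prove for QAR below is $9L^2s^2/(16d)$, which is smaller by the factor $4d^2/9$.

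\section{Optimal Feasible-Gradient Bounds for QAR}

\subsection{The Axis-Curvature Floor for Power Amplifiers}

\begin{theorem}[Feasible-gradient bound with axis curvature]\label{thm:upper}
Suppose Assumptions~\ref{ass:route} and~\ref{ass:smooth} hold, and run QAR-$\gamma$ with any $\gamma\ge0$. Let $B_G$ be constants such that $b_{t,i}\le B_G$ almost surely for $t<T$ and $i\in G$. Assume $\rho_G:=\eta UB_G/s_G\le1$, and put
\[
\lambda_i=\ell_i+\rho_G(L_i-\ell_i)\quad(i\in G),\qquad \lambda_G=\max_{i\in G}\lambda_i .
\]
For the GD route,
\begin{equation}\label{eq:gd}
\frac1T\sum_{t<T}\E\norm{\gQ(\bq_t)}_2^2
\le\frac1T\sum_{t<T}\E\sum_ib_{t,i}\,a_i(\bq_t)^2
\le\frac{2\Delta}{\eta T}+\frac14\sum_G|G|\lambda_G^2s_G^2 .
\end{equation}
For the signGD route,
\begin{equation}\label{eq:sign}
\frac1T\sum_{t<T}\E\norm{\gQ(\bq_t)}_1\le\frac{\Delta}{\eta T}+\frac12\sum_G|G|\lambda_Gs_G .
\end{equation}
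In \eqref{eq:gd}, any coordinate with $\eta B_G\kappa_i<1$ may instead use $\lambda_i=\ell_i/\sqrt{1-\eta B_G\kappa_i}$. For $\gamma=0$, the two sums over groups may be replaced by $\sum_i\lambda_i^2s_i^2$ and $\sum_i\lambda_is_i$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The hypothesis of \citet[Theorem~4]{xu} corresponds to $B_G=s_G/(\eta U)$, and this choice returns their bounds. The scores are also always bounded by $1$ when $\gamma=0$ and by $|G|$ otherwise. With these values of $B_G$, we have $\lambda_i\to\ell_i$ as $\eta\to0$.

\begin{remark}[Tightness of the floor]
Apply the separable example of \citet{xu} with $\ell_i$ in place of $L_i$, that is, $f(\bx)=\frac12\sum_i\ell_i(x_i-s_i/2)^2$ with $0,1\in\mathcal K_i$. Then $a_i(\bq)\ge c_i$ at every endpoint. Hence the floors $\sum_ic_i^2$ and $\sum_ic_i$ cannot be lowered for any $\boldsymbol\ell\le\mathbf L$ or any dimension.
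\end{remark}

\subsection{A Threshold Amplifier}

The right side of \eqref{eq:onestep} can be minimized in closed form. With the GD route, the minimizing probabilities are
\begin{equation}\label{eq:threshold}
p_i=\min\Big\{1,\frac{(a_i(\bq)-c_i)_+}{\kappa_is_i}\Big\},
\end{equation}
where $p_i=\one\{a_i(\bq)>c_i\}$ if $\kappa_i=0$. This rule needs the curvature constants, but it does not use $\eta$, $T$, $\Delta$ or $U$. Define
\[
h_i(z)=\max_{0\le m\le s_i}\Big(mz-\frac{\kappa_i}{2}m^2\Big),
\]
which is zero for $z\le0$ and positive for $z>0$.

\begin{theorem}[Coordinatewise convergence to the floor]\label{thm:threshold}
Under Assumption~\ref{ass:smooth}, QAR with \eqref{eq:threshold} satisfies
\begin{equation}\label{eq:summable}
\sum_{t\ge0}\E\sum_ih_i\big(a_i(\bq_t)-c_i\big)\le\Delta .
\end{equation}
Almost surely, it stops after finitely many steps at an endpoint with $a_i\le\ell_is_i/2$ for every $i$. For all $T$ and all $0<\eta\le\min_is_i$,
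\begin{equation}\label{eq:excess}
\frac1T\sum_{t<T}\E\sum_i\big(a_i(\bq_t)-c_i\big)_+\le\frac{\Delta}{\eta T}+\frac\eta2\sum_i\kappa_i .
\end{equation}
If $\norm{\nabla f}_\infty\le U$ on $\cQ$, the same run also satisfies the $\gamma=0$ forms of \eqref{eq:gd}, with $B_G=1$, for every $T$ and every $0<\eta\le\min_is_i/U$.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. Unlike a norm bound, \eqref{eq:excess} does not let coordinates below the floor offset coordinates above it.

\subsection{A Matching Lower Bound for All Endpoint Methods}

We now fix a symmetric $b$-bit codebook with common spacing $s$. Let $\mathcal F$ be the class of losses that satisfy Assumption~\ref{ass:smooth} with $\ell_i=\ell$ and $L_i=L$, have $f(\mathbf 0)-\min_\cQ f\le\Delta$, and have $\norm{\nabla f}_\infty\le U$ on $\cQ$.

An \emph{endpoint method} chooses each $\bq_t\in\cQ$ as a measurable function of a random seed and the earlier answers $(f(\bq_r),\nabla f(\bq_r))$, $r<t$. This covers QAR with any amplifier, as well as methods with momentum, error feedback or shadow weights. Write
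\[
\Gamma=\frac{\sqrt d\,\ell s}{2},\qquad \varepsilon=\sqrt{\frac{2(L-\ell)\Delta}{T}} .
\]

\begin{theorem}[Lower bound with the exact constant]\label{thm:lower}
Fix $b\ge2$, $s>0$, $0<\ell<L$, $U>\ell s/2$, $\Delta_0>0$ and $\delta\in(0,1)$. For each $T\ge1$ there is a number $D$, bounded by a polynomial in $T$, with the following property. If $\Delta\ge\Delta_0$ and $d\ge D\Delta$, then for every endpoint method there is $f\in\mathcal F$ with
\[
\frac1{\sqrt d}\,\E\min_{t<T}\norm{\gQ(\bq_t)}_1\ge\Gamma+(1-\delta)\varepsilon .
\]
\end{theorem}

Appendix~\ref{app:lower} gives the proof. As in \citet{woodworth} and \citet{carmon}, we embed a chain along random directions, so that each query reveals one link. The finite grid requires two further steps. We add the floor $\ell s/2$ to every partial derivative while leaving all endpoint values unchanged. We also prevent a method from hiding its gradient by saturating many codes. For this, the chain steepens as more codes become odd, and a penalty takes over once most of them are odd.

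To combine the bounds, define the minimax values over endpoint methods
\[
\mathcal R_1=\inf\sup_{f\in\mathcal F}\frac1{T\sqrt d}\sum_{t<T}\E\norm{\gQ(\bq_t)}_1,
\qquad
\mathcal R_2=\inf\sup_{f\in\mathcal F}\Big(\frac1T\sum_{t<T}\E\norm{\gQ(\bq_t)}_2^2\Big)^{1/2}.
\]

\begin{corollary}[Minimax floor and rate]\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, after enlarging $D$ if necessary,
\[
\Gamma+(1-\delta)\varepsilon\le\mathcal R_1\le\mathcal R_2\le\Gamma+\varepsilon .
\]
The upper bound is achieved from $\bq_0=\mathbf0$ by QAR-$0$ with the GD route and $\eta=\varepsilon/((L-\ell)(\Gamma+\varepsilon))$. It is also achieved by the threshold amplifier.
\end{corollary}

In particular, when all other parameters are fixed, both $\mathcal R_1-\Gamma$ and $\mathcal R_2-\Gamma$ tend to $\sqrt{2(L-\ell)\Delta/T}$ as $d\to\infty$. This is the classical gradient-descent bound with $L$ replaced by $L-\ell$. Neither amplification nor extra memory improves its constant in the worst case.

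\section{Conclusion and Limitations}

Curvature plays two separate roles in quantized-endpoint descent. The axis curvature $\ell$ sets the floor, and the remainder $L-\ell$ sets the time needed to approach it. Independent one-cell jumps are optimal in both respects, while synchronized shadow weights can stay far above the floor.

\noindent\textbf{Limitations.}
Our results concern exact gradients and fixed scales. The lower bound assumes $0<\ell<L$ and $d\ge D\Delta$, a regime in which the excess $\varepsilon$ is small compared with the floor $\Gamma$. Its hard losses use the one-sided nature of \eqref{eq:global}, so faster rates may be possible for convex losses or under a two-sided Lipschitz condition. Proposition~\ref{prop:qat} is a worst-case statement about a constant stepsize and does not predict how QAT behaves on language models.

\appendix

\section{Related Work}\label{app:related}

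\paragraph{Direct updates on a grid.}
Away from the boundary, QAR-$0$ is the stochastic Markov gradient descent of \citet{ashbrock}, and it agrees with stochastic rounding for small steps. \citet{li} bound the error of stochastic rounding for convex losses. \citet{kimpark} show that, on quadratics, its time to hit a grid minimizer depends on the eigenbasis of the Hessian as well as its spectrum. Their lower bounds concern that one algorithm. Thresholded flips appear in Bop \citep{helwegen}, and DUET \citep{kimyun} moves the weights with the largest target updates. Rule \eqref{eq:threshold} is of the same kind, with its threshold and probabilities derived from curvature.

\paragraph{Diagonal curvature.}
The interpolation between coordinate and global constants in Lemma~\ref{lem:step} is familiar from \citet{richtarik} and \citet{qu}. In quantized training, the diagonal penalty appears in \citet{kwun} and \citet{kimyun}. We do not claim this mechanism as new. Our contribution is the optimal finite-grid floor and rate that it leads to, together with the lower bound.

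\paragraph{Oscillating shadow weights.}
\citet{yang} illustrate how oscillations of coupled weights increase gradient variance. \citet[Theorem~13]{eamaz} gives two straight-through runs in which every weight flips at every step, one at the lowest loss and one at the highest. Proposition~\ref{prop:qat} holds for every initialization and gives a separation from QAR.

\section{Proofs for Independent and Synchronized Jumps}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Let $\bx=\E\bq^+=\bq-\bz\odot\mathbf m$ and $\boldsymbol\xi=\bq^+-\bx$. The $\xi_i$ are independent and centered, with variances $m_i(s_i-m_i)$. Put $\bx^{(i)}=\bx+\sum_{j\le i}\xi_j\mathbf e_j$. By \eqref{eq:axis},
\[
f(\bx^{(i)})\le f(\bx^{(i-1)})+\xi_i\,\partial_if(\bx^{(i-1)})+\tfrac12\ell_i\xi_i^2 .
\]
The middle term has mean zero because $\xi_i$ is independent of $\bx^{(i-1)}$. Summing over $i$ and then applying \eqref{eq:global} between $\bq$ and $\bx$ gives
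\[
\E f(\bq^+)\le f(\bq)-\sum_im_iz_ig_i+\frac12\sum_iL_im_i^2+\frac12\sum_i\ell_im_i(s_i-m_i),
\]
which is \eqref{eq:onestep}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:qat}}\label{app:qat}

\begin{proof}
The Hessian has largest eigenvalue $L$ and diagonal entries $\alpha+\beta/d\le3L/(2d)$. This gives the stated constants. Dividing $\bx_t$ by $s$, we may assume $s=1$. Write $\bq_t=Q(\bx_t)$ and $w=\eta\alpha\le1/6$. Note that $\alpha<\beta/d$.

\emph{Coordinates with different codes become close.} For a pair $i,j$, the difference $X_t=x_{t,i}-x_{t,j}$ obeys $X_{t+1}=X_t-w(q_{t,i}-q_{t,j})$. It is unchanged when the codes agree. If $q_{t,i}>q_{t,j}$, then $X_t>0$ and $1\le q_{t,i}-q_{t,j}\le X_t+1$, so $-w\le X_{t+1}\le X_t-w$. Every disagreement therefore gives $|X_{t+1}|\le\max\{|X_t|-w,w\}$. Hence there is $t_0$ such that, for $t\ge t_0$, any two coordinates with different codes are within $w$ of each other.

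\emph{They then move together.} Call a time \emph{mixed} if some code is at most $0$ and another is at least $1$. Let $t\ge t_0$ be mixed, and put $\by_t=\bx_t-\frac12\one$. Each coordinate is within $w$ of one on the other side of the threshold $\frac12$. Thus $q_{t,i}=(1+\sigma_i)/2$ with $\sigma_i\in\{\pm1\}$ and $0\le\sigma_iy_{t,i}\le w$. Let $m=d^{-1}\sum_i\sigma_i$. Since $d$ is odd, $1/d\le|m|<1$. The update is
\[
y_{t+1,i}=\Big(y_{t,i}-\frac{w\sigma_i}{2}\Big)-\frac{\eta\beta m}{2},
\qquad\Big|y_{t,i}-\frac{w\sigma_i}2\Big|\le\frac{\eta\alpha}{2}.
\]
As $\alpha<\beta|m|$ and $\alpha+\beta|m|<L$, the vector $\by_{t+1}$ lies in $(-\eta L/2,0)^d$ or in $(0,\eta L/2)^d$. On these boxes the endpoint is $\mathbf0$ or $\one$, and the gradient is $-\frac L2\one$ or $\frac L2\one$, respectively. The update swaps the two boxes, so no later time is mixed.

At a time that is not mixed, all the numbers $q_{t,i}-\frac12$ have the same sign and have magnitude at least $\frac12$. Every partial derivative then has that sign and has magnitude at least $L/2$. Its descent direction points toward $\frac12$ and is feasible.
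\end{proof}

\section{Amplifier Guarantees}

For both routes, $\bz=\sign(\mathbf g)$ and $m_i=0$ unless $a_i>0$. Lemma~\ref{lem:step} therefore reads
\begin{equation}\label{eq:gain}
f(\bq)-\E[f(\bq^+)\mid\bq]\ge\sum_iW_i(m_i),
\qquad W_i(m)=m(a_i-c_i)-\frac{\kappa_i}2m^2 .
\end{equation}
The expectations of the left side over any initial block of steps sum to at most $\Delta$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
The probabilities are uncapped, and $m_i\le\rho_Gs_i$. Hence
\begin{equation}\label{eq:lambda}
W_i(m_i)\ge m_i\big(a_i-\tfrac12\lambda_is_i\big),\qquad\lambda_i=\ell_i+\rho_G\kappa_i .
\end{equation}
In all cases $\sum_{i\in G}b_i=|G|$.

\emph{GD route.} Here $m_i=\eta b_ia_i$. By \eqref{eq:lambda} and Young's inequality,
\begin{equation}\label{eq:gdgain}
W_i(m_i)\ge\eta b_i\big(\tfrac12a_i^2-\tfrac18\lambda_i^2s_i^2\big).
\end{equation}
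If $\nu=\eta B_G\kappa_i<1$, we also have
\[
W_i(m_i)\ge\eta b_i\Big(\big(1-\tfrac\nu2\big)a_i^2-c_ia_i\Big)
\ge\eta b_i\Big(\frac{a_i^2}{2}-\frac{c_i^2}{2(1-\nu)}\Big).
\]
This is \eqref{eq:gdgain} with $\lambda_i=\ell_i/\sqrt{1-\nu}$. Insert \eqref{eq:gdgain} in \eqref{eq:gain}, use $\sum_{i\in G}b_i\lambda_i^2\le|G|\lambda_G^2$, and sum over $t<T$. Dividing by $\eta T/2$ proves the second inequality of \eqref{eq:gd}. As in \citet{xu}, the first is Chebyshev's sum inequality, since $b_i$ and $a_i^2$ are similarly ordered within each group.

\emph{signGD route.} Here $m_i=\eta b_i\one\{a_i>0\}$. On coordinates with $a_i>0$, the score is either $1$ or $|G|$ divided by the number of such coordinates in $G$. Thus $b_i\ge1$ there, and \eqref{eq:lambda} gives
\[
\sum_iW_i(m_i)\ge\eta\sum_ia_i-\frac\eta2\sum_ib_i\lambda_is_i .
\]
Summing over $t<T$ proves \eqref{eq:sign}. For $\gamma=0$ all scores equal $1$, so neither argument needs the maximum over a group.
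\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
Rule \eqref{eq:threshold} maximizes $W_i$ over $[0,s_i]$, and the maximum is $h_i(a_i-c_i)$. Summing \eqref{eq:gain} over time proves \eqref{eq:summable}.

If $a_i\le c_i$ for all $i$, then $\mathbf p=\mathbf0$ and the endpoint is absorbing. At each of the finitely many other endpoints, $\sum_ih_i(a_i-c_i)>0$. By \eqref{eq:summable}, the expected number of steps spent at those endpoints is finite.

For $\eta\le s_i$, testing $m=\eta\one\{a_i>c_i\}$ gives $h_i(a_i-c_i)\ge\eta(a_i-c_i)_+-\kappa_i\eta^2/2$. This proves \eqref{eq:excess}. For $\eta U\le s_i$, testing $m=\eta a_i$ bounds $h_i(a_i-c_i)$ below by the right side of \eqref{eq:gdgain} with $b_i=1$. This proves the last claim.
\end{proof}

\section{The Minimax Lower Bound}\label{app:lower}

Replacing $f$ by $f(s\,\cdot)$ multiplies $\ell$ and $L$ by $s^2$. It multiplies $U$, $\Gamma$, $\varepsilon$ and all gradients by $s$. We may therefore assume $s=1$. Set
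\[
\kappa=L-\ell,\qquad\theta=\frac\delta9,\qquad\tau=\frac{\theta^3}{2},\qquad\zeta=\sqrt{\frac\Delta d}\le D^{-1/2}.
\]
The symbols $C,C_1,C_2$ denote deterministic quantities bounded by polynomials in $T$, with coefficients depending only on $b,\ell,L,U,\Delta_0,\delta$. They do not depend on $d$ or $\Delta$. The phrase ``for large $D$'' means that $D$ exceeds such a quantity. We write $\sgn$ for the sign function with $\sgn(0)=1$.

\subsection{A chain of length $T$}

Let $r(t)=\int_0^{|t|}\min\{(\xi-\tau)_+,1\}\,d\xi$. This function vanishes on $[-\tau,\tau]$, and both $r$ and $r'$ are $1$-Lipschitz. Moreover, $(|t|-\frac12-\tau)_+\le r(t)\le|t|$, with equality on the left for $|t|\ge1+\tau$. For $\by\in\R^T$, put $y_0=1$ and
\[
F(\by)=\sum_{j=1}^T\Big[r(y_j)+\tfrac12+\tau-\max\{|y_j|,\ \tau-\theta r(y_{j-1})\}\Big].
\]
Call link $j$ \emph{closed} if $\tau-\theta r(y_{j-1})\ge|y_j|$, and \emph{open} otherwise. Define
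\[
v_j(\by)=r'(y_j)\big(1+\theta\,\one\{j<T,\ j+1\text{ closed}\}\big)-\sgn(y_j)\,\one\{j\text{ open}\}.
\]

\begin{lemma}[Chain properties]\label{lem:chain}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item We have $0\le F\le T(\frac12+\tau)$, the function $F$ is $3$-Lipschitz for $\norm{\cdot}_1$, and
\[
F(\by+\bz)\le F(\by)+\ip{\bv(\by)}{\bz}+\tfrac{1+\theta}{2}\norm{\bz}_2^2 .
\]
\item The value $F(\by)$ depends only on the numbers $\min\{|y_j|,2\}$. Also $|v_j|\le2$, and $v_j=0$ if $|y_j|\ge2$.
\item If $|y_j|\le\tau$ for all $j\ge k$, then $v_j=0$ for $j>k$. In that case, setting $y_{k+1},\dots,y_T$ to zero changes neither $F$ nor $\bv$.
\item If $|y_T|\le\tau$, then $\norm{\bv(\by)}_\infty\ge1-2\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|y_{j-1}|>\tau+\theta$, then $\theta r(y_{j-1})>\theta^3/2=\tau$, so link $j$ is open. We use this in (b) and (d).

(a) The $j$th maximum lies between $|y_j|$ and $\max\{|y_j|,\tau\}$. Each summand therefore lies in $[0,\frac12+\tau]$. The Lipschitz constant in each variable is at most $2+\theta$. Now replace each maximum by its branch at $\by$, namely the linear branch with sign $\sgn(y_j)$ if $j$ is open and the second entry if $j$ is closed. The resulting function majorizes $F$ and agrees with it at $\by$. Its gradient is $(1+\theta)$-Lipschitz and equals $\bv(\by)$ at $\by$.

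(b) The function $F$ is even in each variable. If $|y_j|\ge2$, then link $j$ is open, and so is link $j+1$ when $j<T$. The $j$th summand is zero, the next does not depend on $y_j$, and $v_j=0$. In general $r'(y_j)\sgn(y_j)\in[0,1]$, so $|v_j|\le1+\theta$.

(c) Every link $j>k$ is closed, has summand $\frac12$, and has $v_j=0$. Since $r'(y_k)=0$, the remaining summands and entries of $\bv$ depend only on $y_1,\dots,y_k$.

(d) Let $j\ge1$ be the first index with $|y_j|\le\tau+\theta$. Link $j$ is open and $|r'(y_j)|\le\theta$. Thus $|v_j|\ge1-\theta(1+\theta)$.
\end{proof}

\subsection{A random embedding}

Let $R\in\R^{d\times T}$ have independent entries, uniform on $\{\pm1,\pm(1-\theta)\}$, and put $V=R/\sqrt d$. The entries of $R$ have second moment $m_2=1-\theta+\theta^2/2$. Call $R$ \emph{good} if
\begin{enumerate}[label=(G\arabic*),nosep]
\item every entry of $V^\top V-m_2I$ has magnitude at most $\theta/(2T)$;
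\item whenever $\frac12\le\norm{\bv}_\infty\le2$, at most $d/3$ entries of $R\bv$ have magnitude below $\theta/8$.
\end{enumerate}
Condition (G1) implies $\norm{V}_{\rm op}^2\le m_2+\theta/2\le1$.

\begin{lemma}[Good embeddings]\label{lem:good}
For large $D$, the matrix $R$ is good with probability at least $1-\theta$.
\end{lemma}

\begin{proof}
We use Hoeffding's inequality: an average of $d$ independent variables, each in an interval of length $w$, exceeds its mean by $t$ with probability at most $e^{-2dt^2/w^2}$. It shows that (G1) fails with probability at most $2T^2e^{-d\theta^2/(8T^2)}$.

The set of vectors in (G2) contains a $\theta/(8T)$-net for $\norm{\cdot}_\infty$ with at most $(33T/\theta)^T$ points. Fix a net point $\bv'$ and an index $j$ with $|v'_j|\ge\frac12$. The four values of $R_{ij}v'_j$ are at least $\theta/2$ apart. Conditioning on the rest of row $i$ gives $\Pr(|(R\bv')_i|<\theta/4)\le\frac14$. The probability that this event occurs in more than $d/3$ rows is at most $e^{-d/72}$. Passing from $\bv$ to its net point changes each entry of $R\bv$ by at most $\theta/8$. Hence (G2) fails with probability at most $(33T/\theta)^Te^{-d/72}$. Since $d\ge D\Delta_0$, the claim follows.
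\end{proof}

\subsection{Values and directions on the grid}

Set $\kappa'=(1-\theta)\kappa$ and
\[
\mu_0=\sqrt{\frac{2\Delta}{\kappa'T(1+\theta^3)}},\qquad
\varepsilon'=\kappa'\mu_0,\qquad
\Lambda=\max\Big\{\frac{192T}{\theta^2},\ \frac{T^2}{4\theta\tau^2\mu_0^2}\Big\}.
\]
Then $(1-\theta)\varepsilon\le\varepsilon'\le\varepsilon$. Also $\Lambda\le C$, because $\Delta\ge\Delta_0$.

For $\bq\in\cQ$, fold each code to $\bar q_i=\sin(\pi q_i/2)\in\{-1,0,1\}$. Define the following functions of $\bq$:
\[
\omega=\frac{\norm{\bar\bq}_1}{d},\qquad
\mu=\mu_0(1+\Lambda\omega),\qquad
\by=\frac{V^\top\bar\bq}{\mu},\qquad
\mathbf w=\kappa'\mu V\bv(\by).
\]
Thus $\omega$ is the fraction of odd codes, and $\mu\le C\sqrt\Delta$. With $P(\omega)=36\varepsilon'(\omega-\frac12)_+^2$, the endpoint values of our loss will be
\[
\Phi(\bq)=\kappa'\mu^2F(\by)+\sqrt d\,P(\omega).
\]
Lemma~\ref{lem:chain}(a) gives $\Phi\ge0$ and $\Phi(\mathbf0)\le\Delta$.

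Next we choose a feasible direction $\sigma_i\in\{\pm1\}$ in every coordinate. Let $\bar\sigma_i$ and $\chi_i$ denote the changes in $\bar q_i$ and $|\bar q_i|$ under the move $q_i\to q_i+\sigma_i$.
\begin{itemize}[nosep]
\item If $q_i$ is even, it is an interior code because $K$ is odd. Its two neighbors fold to $1$ and $-1$. Choose $\sigma_i$ so that $\bar\sigma_i=-\sgn(w_i)$. Here $\chi_i=1$.
\item If $q_i$ is odd, choose $\sigma_i=-\sgn(q_i)$. Here $\bar\sigma_i=-\bar q_i$ and $\chi_i=-1$.
\end{itemize}
With $S=\operatorname{diag}(\bar\bsig)$, set
\[
\psi_i=-\bar\sigma_iw_i-\frac{\chi_iP'(\omega)}{\sqrt d},
\qquad
A=(1-\theta^2)\kappa\,SVV^\top S+\frac{72\varepsilon'}{d^{3/2}}\boldsymbol\chi\boldsymbol\chi^\top .
\]
The entries of $R$ are bounded by $1$ and $1/d\le\zeta^2/\Delta_0$. Therefore
\begin{equation}\label{eq:sizes}
|\psi_i|\le C\zeta,\qquad A_{ii}\le C\zeta^2 .
\end{equation}

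\begin{lemma}[Upper model on the grid]\label{lem:grid}
Let $\bq,\bq'\in\cQ$, and evaluate $\bsig,\boldsymbol\psi,A$ at $\bq$. Put $\bn=\bsig\odot(\bq'-\bq)$ and $N=\sum_in_i(n_i-1)\ge0$. Then
\[
\Phi(\bq')\le\Phi(\bq)-\ip{\boldsymbol\psi}{\bn}+\tfrac12\bn^\top A\bn+C_1\zeta N+C_1\zeta^2\norm{\bn}_2^2 .
\]
\end{lemma}

\begin{proof}
Write $\omega'$ and $\mu'$ for the values at $\bq'$. Folding is $1$-Lipschitz on the integers, and $|n_i|\le n_i(n_i-1)$ whenever $n_i\notin\{0,1\}$. Coordinates with $n_i\in\{0,1\}$ change exactly as $\bar\sigma_i$ and $\chi_i$ prescribe. Hence
\begin{equation}\label{eq:fold}
\norm{\bar\bq'-\bar\bq-S\bn}_1\le2N,
\qquad
\Big|\omega'-\omega-\frac{\ip{\boldsymbol\chi}{\bn}}{d}\Big|\le\frac{2N}{d}.
\end{equation}

\emph{The scale.} For fixed $\bz$, Lemma~\ref{lem:chain}(a,b) shows that $t\mapsto t^2F(\bz/t)$ is locally Lipschitz on $t>0$. Its derivative has magnitude at most $2tT+t^2\cdot3T\cdot(2/t)=8Tt$. Also $|\mu'-\mu|\le\mu_0\Lambda\norm{\bn}_1/d$, and $\norm{\bn}_1\le\norm{\bn}_2^2$ because $\bn$ is integral. Replacing $\mu'$ by $\mu$ in the first term of $\Phi(\bq')$ thus changes it by at most $C\zeta^2\norm{\bn}_2^2$.

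\emph{The chain.} With $\mu$ fixed, let $\Psi(\bx)=\kappa'\mu^2F(V^\top\bx/\mu)$. Its Lipschitz constant for $\norm{\cdot}_1$ is at most $3T\kappa'\mu/\sqrt d\le C\zeta$. By \eqref{eq:fold} and Lemma~\ref{lem:chain}(a),
\[
\Psi(\bar\bq')\le\Psi(\bar\bq)+\ip{\mathbf w}{S\bn}+\frac{(1-\theta^2)\kappa}{2}\norm{V^\top S\bn}_2^2+C\zeta N .
\]

\emph{The penalty.} The derivative $P'$ is $72\varepsilon'$-Lipschitz, and it is bounded by $C\sqrt\Delta$ on $(-\infty,2K+1]$. This interval contains $\omega'$ and $\omega+\ip{\boldsymbol\chi}{\bn}/d$. By \eqref{eq:fold},
\[
\sqrt d\,P(\omega')\le\sqrt d\,P(\omega)+\frac{P'(\omega)}{\sqrt d}\ip{\boldsymbol\chi}{\bn}+\frac{36\varepsilon'}{d^{3/2}}\ip{\boldsymbol\chi}{\bn}^2+C\zeta N .
\]
Adding the three estimates proves the lemma.
\end{proof}

\subsection{Extension to a differentiable loss}

By \eqref{eq:sizes}, we can choose $C_2$ so that $A_{ii}+2(C_1+1)\zeta^2\le C_2\zeta^2$ for all $R$, $\bq$ and $i$. Put $\ell'=\ell-C_2\zeta^2$, and prescribe the endpoint gradients
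\begin{equation}\label{eq:grad}
g_i(\bq)=-\sigma_i\big(\tfrac12\ell'+\psi_i\big).
\end{equation}
For large $D$, uniformly in $R$, $\bq$ and $i$,
\begin{equation}\label{eq:large}
\tfrac12\ell'\ge C_1\zeta,\qquad\frac{72\varepsilon'}{\sqrt d}\le\theta^2\kappa,\qquad0<\tfrac12\ell'+\psi_i\le U .
\end{equation}

\begin{lemma}[Interpolation]\label{lem:interp}
If $R$ is good and $D$ is large, there is $f\in\mathcal F$ with $f(\bq)=\Phi(\bq)$ and $\nabla f(\bq)=\mathbf g(\bq)$ for all $\bq\in\cQ$.
\end{lemma}

\begin{proof}
For $\bq\in\cQ$ and $\bx\in\R^d$, put $\bn=\bsig\odot(\bx-\bq)$ and define the quadratic
\[
f_\bq(\bx)=\Phi(\bq)-\ip{\boldsymbol\psi}{\bn}+\tfrac12\bn^\top A\bn+\frac{\ell'}{2}\sum_in_i(n_i-1)+(C_1+1)\zeta^2\norm{\bn}_2^2 .
\]
It has value $\Phi(\bq)$ and gradient $\mathbf g(\bq)$ at $\bq$. By the choice of $C_2$, its Hessian $H_\bq$ has diagonal entries at most $\ell$. By (G1) and \eqref{eq:large}, $A\preceq\kappa I$, so $H_\bq\preceq LI$. Lemma~\ref{lem:grid} and \eqref{eq:large} give
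\begin{equation}\label{eq:margin}
f_\bq(\bq')\ge f_{\bq'}(\bq')+\zeta^2\qquad(\bq\ne\bq').
\end{equation}

Let $(\xi_\bq)_{\bq\in\cQ}$ be independent and uniform on $[-\zeta^2/4,\zeta^2/4]$, and define
\[
f(\bx)=\E_\xi\min_{\bq\in\cQ}\big(f_\bq(\bx)+\xi_\bq\big).
\]
By \eqref{eq:margin} and continuity, $f=f_\bq$ near each $\bq\in\cQ$. This gives the prescribed values and gradients, and hence the gap and gradient bounds that define $\mathcal F$.

It remains to check Assumption~\ref{ass:smooth}. Fix $\bx$. Almost surely the minimizing index $\bq^*$ is unique, and then the minimum is differentiable at $\bx$. The minimum is also locally Lipschitz uniformly in $\xi$. By dominated convergence, $f$ is differentiable at $\bx$, with $\nabla f(\bx)=\E_\xi\nabla f_{\bq^*}(\bx)$. Using the same index $\bq^*$ at $\bx+\bz$ yields
\[
f(\bx+\bz)\le f(\bx)+\ip{\nabla f(\bx)}{\bz}+\tfrac12\bz^\top\E_\xi[H_{\bq^*}]\bz .
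\]
This implies both \eqref{eq:global} and \eqref{eq:axis}.
\end{proof}

\begin{lemma}[Size of the feasible gradient]\label{lem:size}
For the loss in Lemma~\ref{lem:interp} and every $\bq\in\cQ$,
\[
\norm{\gQ(\bq)}_1\ge\frac{d\ell}{2}+(1-5\theta)\varepsilon'\sqrt d\;\one\{|y_T(\bq)|\le\tau\}-C\Delta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:grad} and \eqref{eq:large}, the descent direction in coordinate $i$ is $\sigma_i$, which is feasible. Thus $\norm{\gQ(\bq)}_1=d\ell/2-C_2\Delta/2+\sum_i\psi_i$. Since $\sum_i\chi_i=d(1-2\omega)$,
\[
\sum_i\psi_i=\sum_{i:\bar q_i=0}|w_i|+\ip{\bar\bq}{\mathbf w}+\sqrt d\,(2\omega-1)P'(\omega).
\]
Write $\bv=\bv(\by)$. Lemma~\ref{lem:chain}(b) gives $\ip{\bar\bq}{\mathbf w}=\kappa'\mu^2\ip{\by}{\bv}\ge-4T\kappa'\mu^2\ge-C\Delta$. The other two terms sum to $\varepsilon'\sqrt d\,Z$, where
\[
Z=\frac{1+\Lambda\omega}{d}\sum_{i:\bar q_i=0}|(R\bv)_i|+144\big(\omega-\tfrac12\big)_+^2\ge0 .
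\]
Suppose $|y_T|\le\tau$. By Lemma~\ref{lem:chain}(d), some $j$ has $|v_j|\ge1-2\theta\ge\frac12$. We show that $Z\ge1-5\theta$.

\emph{Case $\omega\le\theta/(2T)$.} Since $|R_{ij}|\le1$, condition (G1) gives
\[
\tfrac1d\norm{R\bv}_1\ge|(V^\top V\bv)_j|\ge(1-\theta)(1-2\theta)-\theta\ge1-4\theta .
\]
The coordinates with $\bar q_i\ne0$ contribute at most $2T\omega\le\theta$ to this average. Hence $Z\ge1-5\theta$.

\emph{Case $\theta/(2T)<\omega\le7/12$.} At least $5d/12$ coordinates have $\bar q_i=0$. By (G2), at least $d/12$ of them have $|(R\bv)_i|\ge\theta/8$. Hence $Z\ge\Lambda\theta^2/(192T)\ge1$.

\emph{Case $\omega>7/12$.} The second term of $Z$ exceeds $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix an endpoint method, and extend its rule arbitrarily to answers that come from no loss in $\mathcal F$. The formulas above define an answer $(\Phi(\bq),\mathbf g(\bq))$ for every matrix $R$, good or not. This answer depends on $R$ only through $F(\by)$ and $R\bv(\by)$.

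Draw $R$ independently of the seed. Consider a simulated run in which query $t=0,\dots,T-1$ is answered after setting all columns $j>t+1$ of $R$ to zero. Its query $\tilde\bq_t$ depends only on the seed and the first $t$ columns. Condition on these, and let $j\ge t+1$. The coordinate $y_j(\tilde\bq_t)$, computed with the full matrix, has mean zero and variance at most
\[
\frac{\omega}{\mu_0^2(1+\Lambda\omega)^2}\le\frac1{4\Lambda\mu_0^2}\le\frac{\theta\tau^2}{T^2}.
\]
By Chebyshev's inequality and a union bound, the event
\[
\mathcal H=\{|y_j(\tilde\bq_t)|\le\tau\text{ for all }0\le t<j\le T\}
\]
has probability at least $1-\theta$. On $\mathcal H$, Lemma~\ref{lem:chain}(c) with $k=t+1$ shows that each simulated answer equals the answer for the full matrix. By induction, the true run then coincides with the simulated one. In particular, $|y_T(\bq_t)|\le\tau$ for every $t<T$.

By Lemma~\ref{lem:good}, with probability at least $1-2\theta$ the matrix is good and $\mathcal H$ holds. Hence there is a fixed good $R$ for which $\mathcal H$ has probability at least $1-2\theta$ over the seed. Take its loss $f$ from Lemma~\ref{lem:interp}. Lemma~\ref{lem:size} and $\varepsilon'\ge(1-\theta)\varepsilon$ give
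\[
\E\min_{t<T}\norm{\gQ(\bq_t)}_1\ge\frac{d\ell}2+(1-8\theta)\varepsilon\sqrt d-C\Delta .
\]
Finally, $\Delta/(\varepsilon\sqrt d)=\zeta\sqrt{T/(2\kappa)}$, so $C\Delta\le\theta\varepsilon\sqrt d$ for large $D$. Since $9\theta=\delta$, dividing by $\sqrt d$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
Theorem~\ref{thm:lower} gives the first inequality, and Cauchy--Schwarz gives the second. For the third, let $\nu=\varepsilon/(\Gamma+\varepsilon)$ and $\eta=\nu/\kappa$. Then $\eta\le\varepsilon/(\kappa\Gamma)\le C\zeta$, so $\eta U\le s$ for large $D$. Apply \eqref{eq:gd} with $B_G=1$ and $\lambda_i=\ell/\sqrt{1-\nu}$:
\[
\frac1T\sum_{t<T}\E\norm{\gQ(\bq_t)}_2^2\le\frac{\varepsilon^2}{\nu}+\frac{\Gamma^2}{1-\nu}=(\Gamma+\varepsilon)^2 .
\]
By Theorem~\ref{thm:threshold}, the threshold amplifier satisfies the same bound.
\end{proof}

\end{document}
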